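\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\EK}[1]{\mathsf{E}_k\!\left[#1\right]}
\def\sF{\mathcal{F}}
\def\Real{\mathbb{R}}
\def\g{\gamma}
\def\e{\epsilon}
\def\a{\alpha}
\def\I{\mathbf{I}}
\allowdisplaybreaks

\title{\LARGE \bf
Stochastic variable metric methods for non-strongly convex problems:
the exact rate and the role of regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic quasi-Newton (SQN) methods are usually analyzed by assuming that the eigenvalues of the scaling matrices stay in a fixed interval, whose endpoints have some ratio $\kappa>1$. We show that, for smooth and merely convex objectives, $\kappa$ enters the \emph{exponent} of the rate. For every non-increasing stepsize sequence in the standard range, we determine the dimension-free worst-case error under this assumption up to a constant factor. After $N$ steps with exact gradients, the best attainable order is $N^{-2\sqrt{\kappa}/(1+\kappa)}$, not $1/N$. With noise it is $N^{-\sqrt{\kappa}/(1+\sqrt{\kappa}+\kappa)}$, and for the stepsize $1/\sqrt{k}$ the worst-case error does not tend to zero. The damped Newton method attains these worst cases. Shifted L-BFGS with Hessian-vector curvature pairs is, for every memory, at least as slow as the noise-free bound, up to an arbitrarily small change of exponent. Vanishing Tikhonov regularization gives the exponents $1$ and $1/3$ for all $\kappa$, so it provably accelerates these methods.
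\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{eqn:problem}
\min_{x\in\Real^n} f(x):=\EXP{F(x,\xi)},
\end{equation}
where $f$ is convex and smooth, and only sampled gradients $\nabla F(x,\xi)$ can be computed. In many instances, such as high-dimensional regression and classification, $f$ has no useful modulus of strong convexity. The basic method is stochastic approximation~\cite{RM51},
\begin{equation}\label{eqn:SA}\tag{SA}
x_{k+1}:=x_k-\g_k\nabla F(x_k,\xi_k).
\end{equation}
Its error is $\mathcal{O}(1/k)$ with exact gradients. With noise, it is $\mathcal{O}(1/\sqrt{k})$ up to a logarithm~\cite{NJLS09,LZ24}. These bounds involve only the smoothness constant, the noise level, and the initial distance to a solution.

Stochastic quasi-Newton methods~\cite{SYG07,MR14,BHNS16} multiply the sampled gradient by a matrix $H_k$ built from curvature information:
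\begin{equation}\label{eqn:SQN}\tag{SQN}
x_{k+1}:=x_k-\g_kH_k\nabla F(x_k,\xi_k).
\end{equation}
Their analysis typically has two parts. One first shows that the eigenvalues of $H_k$ stay in an interval $[\underline{h},\overline{h}]$. One then proves a rate for all predictable matrices with this property~\cite{STVS09,MR14,BHNS16,WMGL17}. For strongly convex problems, and for the gradient norm in nonconvex problems, this recovers the order of \eqref{eqn:SA}. The ratio $\kappa=\overline{h}/\underline{h}$ affects only the constants.

\noindent{\bf Motivation:} The merely convex case is less well understood. Yousefian, Nedi\'c and Shanbhag~\cite{YNS16} obtained the first SQN rate for it, $\mathcal{O}(k^{-1/5})$, by adding a Tikhonov term whose weight decays to zero. They later reached the exponents $1/3-\e$ with noise and $1-\e$ without it~\cite{YNS20}; see also~\cite{JNSY22}. Analyses without regularization typically add a hypothesis, such as a summable variation of the metric~\cite{CV13} or a bound on the initial sublevel set. The recent $\mathcal{O}(1/k)$ bound for deterministic BFGS~\cite{DJYZ26} is of the second kind. The reason is that the distance to a solution can increase when the metric changes.

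This leaves two questions. What is the rate of \eqref{eqn:SQN} itself, under the assumptions that suffice for \eqref{eqn:SA}? And does the regularization of~\cite{YNS16} make the method faster, or does it only make a proof possible?

The first question appears to be open even without noise. In that case, \eqref{eqn:SQN} is equivalent to gradient descent with relative gradient errors, a model that goes back to Polyak~\cite{Polyak87}. The closest work on this model is by Vernimmen and Glineur~\cite{VG25}, complemented by~\cite{Zhao26}. It bounds the gradient norm in terms of the initial objective gap, but does not bound the objective gap in terms of the initial distance. Accelerated methods and lower bounds for the same error model are studied in~\cite{Vasin25,VG26}.

\noindent{\bf Contributions:} We answer both questions. Let $L$ be the smoothness constant, $\nu^2$ the variance, and $R$ the initial distance. Scale $H_k$ so that $\underline{h}+\overline{h}=2$, and put
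\begin{equation}\label{def:alpha}
\a:=\frac{2\sqrt{\kappa}}{1+\kappa},\qquad \tau_k:=1+L\sum_{j<k}\g_j .
\end{equation}
We prove that, for all non-increasing stepsizes $\g_k\le 1/L$, the worst-case value of $\EXP{f(x_N)}-f^*$ equals
\begin{equation}\label{def:Psi}
\Psi_N:=\frac{L}{\tau_N^{\a}}\Big(R^2+\nu^2\sum_{k<N}\g_k^2\,\tau_k^{\a}\Big)
\end{equation}
up to factors that depend only on $\kappa$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Optimizing the stepsizes gives the middle row of Table~\ref{tab:rates}. Both exponents in that row tend to zero as $\kappa$ grows. For every $\kappa>1$, both are smaller than the exponents obtained with regularization. For $\kappa\ge14$, the noisy exponent is below even the $1/5$ of~\cite{YNS16}.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
 & $\nu=0$ & $\nu>0$\\ \hline
SA (known) & $1$ & $1/2$\\ \hline
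SQN (exact, this paper) & $\frac{2\sqrt\kappa}{1+\kappa}$ & $\frac{\sqrt\kappa}{1+\sqrt\kappa+\kappa}$\\ \hline
Regularized SQN (cf.~\cite{YNS20}) & $1$ & $1/3$\\ \hline
\end{tabular}
\caption{Exponents of the rate in objective value}
\label{tab:rates}
\end{table}

The slowdown also occurs for matrices computed from the objective (Theorem~\ref{thm:real}). For example, the iteration
\[x_{k+1}=x_k-(\nabla^2f(x_k)+L\I)^{-1}\nabla f(x_k)\]
has worst-case error of exact order $LR^2N^{-2\sqrt2/3}$, which is polynomially worse than gradient descent. We also prove a lower bound for a shifted L-BFGS method with curvature pairs of the type used in~\cite{BHNS16}.

Some ingredients have precedents. Our Lyapunov function modifies the classical potential $k(f(x_k)-f^*)+\frac L2\|x_k-x^*\|^2$; see~\cite{BG19}. Trading the decay of an error against the growth of a norm also yields parameter-dependent exponents for weak greedy algorithms~\cite{Tem00}. Huber functions are the standard worst cases for gradient descent~\cite{DT14}. Fitting an objective to a prescribed trajectory is a familiar source of quasi-Newton counterexamples~\cite{Mas14}.

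Section~\ref{sec:alg} fixes the class of methods. Section~\ref{sec:conv} proves the two bounds and derives the rates. Section~\ref{sec:real} treats Newton and L-BFGS matrices, and Section~\ref{sec:conc} discusses what remains open.

\textbf{Notation:} We use $\|\cdot\|$ for the Euclidean and operator norms, and $f^*$ for the optimal value. A function is $L$-smooth if its gradient is $L$-Lipschitz. The $\sigma$-algebra generated by $\xi_0,\ldots,\xi_{k-1}$ is $\sF_k$, and $\mathsf{E}_k$ is the expectation given $\sF_k$. The letters $C,C_1,C_2$ denote positive constants depending only on $\kappa$, and $C$ may change from line to line. We write $A\asymp B$ if $B/C\le A\le CB$.

\section{Outline of the algorithm}\label{sec:alg}
Fix $L,R>0$, $\nu\ge0$ and $\kappa>1$. The first two assumptions describe the problem class of~\cite{YNS16}.

\begin{assumption}\label{assum:convex}
(a) Each $F(\cdot,\xi)$ is convex and differentiable. (b) The function $f$ is $L$-smooth. (c) The point $x_0$ is deterministic, and $\|x_0-x^*\|\le R$ for some minimizer $x^*$ of $f$.
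\end{assumption}

\begin{assumption}\label{assum:noise}
The samples $\xi_k$ are independent copies of $\xi$. For all $x$, we have $\EXP{\nabla F(x,\xi)}=\nabla f(x)$ and $\EXP{\|\nabla F(x,\xi)-\nabla f(x)\|^2}\le\nu^2$.
\end{assumption}

A constant factor can be moved between $H_k$ and $\g_k$, so we center the eigenvalue interval at $1$. Define
\[\delta:=\frac{\kappa-1}{\kappa+1},\qquad \beta:=1-\a .\]
Then $\a=\sqrt{1-\delta^2}\in(0,1)$ and $\delta^2=\beta(1+\a)$.

\begin{assumption}\label{assum:H}
Each $H_k$ is symmetric and $\sF_k$-measurable, and $(1-\delta)\I\preceq H_k\preceq(1+\delta)\I$.
\end{assumption}

\begin{assumption}\label{assum:steps}
The stepsizes are deterministic and satisfy $1/L\ge\g_0\ge\g_1\ge\cdots>0$.
\end{assumption}

\begin{definition}
For given stepsizes and $N\ge1$, the worst-case error $\mathcal{E}_N$ is the supremum of $\EXP{f(x_N)}-f^*$ for \eqref{eqn:SQN} over all dimensions, problems and matrices that satisfy Assumptions~\ref{assum:convex}--\ref{assum:H}.
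\end{definition}

Replacing $(F,\nu,\g_k)$ by $(F/L,\nu/L,L\g_k)$ leaves the iterates unchanged. We therefore take $L=1$ in all proofs. Then $\tau_0=1$ and $\tau_{k+1}=\tau_k+\g_k\le2\tau_k$.

Assumption~\ref{assum:H} gives $\|H_kg-g\|\le\delta\|g\|$ for every $g$. Conversely, every relative error of this size comes from an admissible matrix.

\begin{lemma}\label{lem:reflect}
For $g\ne0$ and $p$ in $\Real^n$, there is a symmetric matrix $H=H(g,p)$ with $Hg=g+p$ and $\|H-\I\|=\|p\|/\|g\|$ that fixes every vector orthogonal to $g$ and $p$.
\end{lemma}
\begin{proof}
If $p=0$, take $H=\I$. Otherwise, let $Q$ be a symmetric isometry of $\mathrm{span}\{g,p\}$ that maps $g/\|g\|$ to $p/\|p\|$ (a reflection or the identity). Extend $Q$ by zero on the orthogonal complement, and set $H=\I+(\|p\|/\|g\|)Q$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
We begin with the upper bound. The value of $\a$ comes from the following inequality.

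\begin{lemma}\label{lem:key}
Let $g,d,v\in\Real^n$ with $\|d-g\|\le\delta\|g\|$, and let $q=\a g-\beta v$. Then
\[(g+v)^Td\ \ge\ \a g^Tv-\frac\beta2\|v\|^2+\frac1{2\beta}\|d-q\|^2 .\]
\end{lemma}
\begin{proof}
Since $d-q=(d-g)+\beta(g+v)$ and $\delta^2/\beta=1+\a$,
\begin{align*}
\frac{\|d-q\|^2}{2\beta}
&\le\frac{1+\a}2\|g\|^2+(g+v)^T(d-g)\\
&\quad+\frac\beta2\|g+v\|^2\\
&=(g+v)^Td-\a g^Tv+\frac\beta2\|v\|^2 .
\end{align*}
\end{proof}

We also need a descent inequality. Let $L=1$, $g_k=\nabla f(x_k)$, $d_k=H_kg_k$ and $\omega_k=H_k(\nabla F(x_k,\xi_k)-g_k)$. Then $\EK{\omega_k}=0$ and $\EK{\|\omega_k\|^2}\le4\nu^2$. Moreover,
\[2g_k^Td_k-\|d_k\|^2=\|g_k\|^2-\|d_k-g_k\|^2\ge\a^2\|g_k\|^2.\]
Smoothness and $\g_k\le1$ therefore give
\begin{equation}\label{ineq:descent}
\EK{f(x_{k+1})}\le f(x_k)-\frac{\a^2\g_k}2\|g_k\|^2+2\g_k^2\nu^2 .
\end{equation}

\begin{lemma}\label{lem:rec}[A recursive error bound]
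Let Assumptions~\ref{assum:convex}--\ref{assum:steps} hold with $L=1$. There are $\sF_k$-measurable variables $V_k\ge f(x_k)-f^*$ such that $V_0\le CR^2$ and
\[\EK{V_{k+1}}\le\Big(1-\frac{\a\g_k}{\tau_k}+\frac{C\g_k}{\tau_k^2}\Big)V_k+C\g_k^2\nu^2 .\]
\end{lemma}
\begin{proof}
Translate so that $x^*=0$ and $f^*=0$. By induction, every $x_k$ is square integrable. Put $v_k=x_k/\tau_k$, $q_k=\a g_k-\beta v_k$, and
\[U_k:=f(x_k)+\frac{\tau_k}2\|v_k\|^2+\frac{\g_k}{2\a}\|q_k\|^2 .\]
The last term is there to keep the discretization error out of the exponent. We drop the index $k$ and write $+$ for $k+1$. Let
\begin{gather*}
s=x_+-x=-\g(d+\omega),\qquad y=g_+-g,\\
r=v_+-v=(s-\g v)/\tau_+ .
\end{gather*}
A convex $1$-smooth function satisfies $f(x)\ge f(x_+)-g_+^Ts+\frac12\|y\|^2$ \cite[Thm.~2.1.5]{Nes18}. Together with $\g_+\le\g$ and $q_+=q+\a y-\beta r$, this gives
\begin{align*}
&f(x_+)-f(x)\le g^Ts+y^Ts-\tfrac12\|y\|^2,\\
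&\tfrac{\tau_+}2\|v_+\|^2-\tfrac\tau2\|v\|^2=v^Ts-\tfrac\g2\|v\|^2+\tfrac{\tau_+}2\|r\|^2,\\
&\tfrac{\g_+}{2\a}\|q_+\|^2-\tfrac{\g}{2\a}\|q\|^2\le\g q^Ty+\tfrac{\g\a}2\|y\|^2\\
&\hspace{24mm}-\tfrac{\g\beta}{\a}(q+\a y)^Tr+\tfrac{\g\beta^2}{2\a}\|r\|^2 .
\end{align*}
Let $\rho$ be the sum of the three terms that contain $r$. By Young's inequality,
\begin{align*}
y^Ts+\g q^Ty&=-\g y^T(d-q)-\g y^T\omega\\
&\le\tfrac{\g}{2\beta}\|d-q\|^2+\tfrac{\g\beta}2\|y\|^2-\g y^T\omega .
\end{align*}
When the three relations are added, the coefficient of $\|y\|^2$ is $(\g\a+\g\beta-1)/2\le0$. Hence
\begin{align}\label{ineq:U}
U_+-U&\le(g+v)^Ts-\tfrac\g2\|v\|^2+\tfrac\g{2\beta}\|d-q\|^2\notag\\
&\quad-\g y^T\omega+\rho .
\end{align}
We have $\EK{s}=-\g d$ and $g^Tx\ge f(x)$. By Lemma~\ref{lem:key}, the conditional mean of the first three terms on the right is at most
\[-\a\g\big(g^Tv+\tfrac12\|v\|^2\big)\le-\frac{\a\g}{\tau}U+\frac{\g^2}{2\tau}\|q\|^2 .\]
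Since $g$ and $\nabla f(x-\g d)$ are $\sF_k$-measurable,
\begin{align*}
\EK{-\g y^T\omega}&=-\g\EK{(g_+-\nabla f(x-\g d))^T\omega}\\
&\le\g^2\EK{\|\omega\|^2}\le4\g^2\nu^2 .
\end{align*}
Finally, let $G=\|g\|+\|v\|+\|\omega\|$. Then $\|q\|\le\|g\|+\|v\|$, $\|y\|\le\|s\|\le2G$ and $\|r\|\le2\g G/\tau_+$. Thus $\rho\le C\g^2G^2/\tau$. Inserting these estimates in \eqref{ineq:U} and using $\g\le1\le\tau$, we get
\begin{align*}
\EK{U_+}&\le\Big(1-\frac{\a\g}\tau\Big)U+\frac{C_1\g}{\tau}\big(\|g\|^2+\|v\|^2\big)\\
&\quad+C_1\g^2\nu^2 .
\end{align*}
Set $C_2=2C_1/\a^2$ and $V_k:=U_k+C_2f(x_k)/\tau_k$. Add $C_2/\tau$ times \eqref{ineq:descent} to the last display. This cancels the term in $\|g\|^2$. As $\tau_+\ge\tau$, we obtain
\begin{align*}
\EK{V_+}&\le\Big(1-\frac{\a\g}\tau\Big)V+\frac{\a C_2\g}{\tau^2}f(x)\\
&\quad+\frac{C_1\g}{\tau}\|v\|^2+C\g^2\nu^2 .
\end{align*}
The recursion follows from $f(x)\le V$ and $\|v\|^2\le2V/\tau$. The bound on $V_0$ follows from $\|g_0\|\le R$ and $f(x_0)\le R^2/2$.
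\end{proof}

\begin{theorem}\label{thm:upper}[Upper bound and a.s.\ convergence]
Under Assumption~\ref{assum:steps}, $\mathcal{E}_N\le C\Psi_N$ for all $N\ge1$. If Assumptions~\ref{assum:convex}--\ref{assum:steps} hold, $\sum_k\g_k=\infty$ and $\sum_k\g_k^2<\infty$, then $f(x_k)\to f^*$ almost surely.
\end{theorem}
\begin{proof}
Let $W_k=\tau_k^\a\EXP{V_k}$. Since $1-\a t\le(1+t)^{-\a}$ for $t\ge0$, we have $\tau_{k+1}^\a(1-\a\g_k/\tau_k)\le\tau_k^\a$. Lemma~\ref{lem:rec} and $\tau_{k+1}\le2\tau_k$ then yield
\[W_{k+1}\le(1+C\g_k/\tau_k^2)W_k+C\nu^2\g_k^2\tau_k^\a .\]
Also, $\sum_k\g_k/\tau_k^2\le2\sum_k(\tau_k^{-1}-\tau_{k+1}^{-1})\le2$. Iterating proves the first claim.

For the second, we use the Robbins--Siegmund theorem~\cite{RS71}. It states that if nonnegative adapted sequences satisfy $\EK{V_{k+1}}\le(1+a_k)V_k-b_k+c_k$ with $\sum_k(a_k+c_k)<\infty$, then almost surely $V_k$ converges and $\sum_kb_k<\infty$. Here $b_k=\a\g_kV_k/\tau_k$. Since $\sum_{k<N}\g_k/\tau_k\ge\ln\tau_N\to\infty$, the limit of $V_k$ is zero.
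\end{proof}

We turn to the lower bound. For $c>0$, let $h_c(t)=t^2/2$ if $|t|\le c$, and $h_c(t)=c|t|-c^2/2$ otherwise. For a vector $c$ with positive entries, define
\[\phi_c(u):=\sum_jh_{c_j}(u_j).\]
This function is even, convex and $1$-smooth. Its minimum is $\phi_c(0)=0$, and $\|\nabla\phi_c\|\le\|c\|$ everywhere.

The construction rests on the following observation. While some coordinates descend, their gradient allows the metric to push flatter coordinates \emph{away} from the minimizer. When those coordinates descend in turn, still flatter ones are pushed further out. The next lemma arranges this cascade with no loss in the exponent.

\begin{lemma}\label{lem:cascade}[A slow trajectory]
Let $L=1$, $\sigma>0$ and $0\le k_0\le N$, and put $S=\tau_{k_0}$ and $T=\tau_N$. There are $n\le C(1+\ln T)^2$, a positive vector $c\in\Real^n$ with $\|c\|=\sigma$, and vectors $u_k,p_k\in\Real^n$ such that, for $k_0\le k<N$,
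\begin{gather}
u_{k+1}=u_k-\g_k(\nabla\phi_c(u_k)+p_k),\label{eqn:u}\\
\|p_k\|\le\delta\|\nabla\phi_c(u_k)\|.\label{ineq:p}
\end{gather}
Moreover, $\|u_{k_0}\|\le C\sigma S$ and $\phi_c(u_N)\ge\sigma^2S^{1+\a}T^{-\a}/C$.
\end{lemma}
\begin{proof}
Let $0<\e\le1$, $0<\eta\le\e/6$ and $b=1+\a+\e$. On $[1+\a,b]$, the derivative of $t\mapsto\ln\frac{t}{t-2\a}$ is $-\frac{2\a}{t(t-2\a)}\le-\frac\a3$. Therefore
\begin{equation}\label{ineq:eta}
e^{2\a\eta}\frac{b}{b-2\a}\le\frac{1+\a}{\beta}.
\end{equation}
Let $T_1<\cdots<T_n=2T$ be the grid formed by $2T$ and the numbers $S,Se^\eta,Se^{2\eta},\ldots$ below $2T$. Then $n\le2+\eta^{-1}\ln(2T)$. Let $X$ be an auxiliary Pareto variable, with $\mathbb{P}(X\ge t)=(t/S)^{-b}$ for $t\ge S$. Let $Y$ be the largest grid point not exceeding $X$, and set
\[c_j:=\sigma\,\mathbb{P}(Y=T_j)^{1/2}.\]
For $t\in[S,2T)$, let $t'\le e^\eta t$ be the first grid point strictly above $t$. Then $\{Y>t\}=\{X\ge t'\}$. On this event, $(X/t')^{2\a}$ has conditional mean $b/(b-2\a)$. Since $Y\le X$, \eqref{ineq:eta} gives
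\begin{equation}\label{ineq:tail}
\sum_{j:\,T_j>t}c_j^2\Big(\frac{T_j}t\Big)^{2\a}\le\frac{1+\a}\beta\sum_{j:\,T_j>t}c_j^2 .
\end{equation}

Call coordinate $j$ \emph{active} at step $k$ if $T_j>\tau_k$. Define
\[\pi_k:=\frac{\tau_{k+1}^\beta-\tau_k^\beta}{\g_k}\in\big[\beta\tau_{k+1}^{-\a},\,\beta\tau_k^{-\a}\big].\]
Set $p_{k,j}=-c_jT_j^\a\pi_k$ if $j$ is active, and $p_{k,j}=0$ otherwise. Start \eqref{eqn:u} from $u_{k_0,j}=c_j(1+T_j^\a S^\beta-S)$. We claim that every active coordinate satisfies
\begin{equation}\label{eqn:explicit}
u_{k,j}=c_j\big(1+T_j^\a\tau_k^\beta-\tau_k\big)>c_j .
\end{equation}
The inequality holds because $T_j>\tau_k$. It shows that the $j$th partial derivative of $\phi_c$ at $u_k$ is $c_j$. Then \eqref{eqn:u} carries the formula from $k$ to $k+1$, which proves the claim by induction.

By \eqref{ineq:tail} with $t=\tau_k$,
\[\|p_k\|^2\le\beta(1+\a)\sum_{j\text{ active}}c_j^2\le\delta^2\|\nabla\phi_c(u_k)\|^2 .\]
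Since $S\ge1$, we have $0<u_{k_0,j}\le c_jS(T_j/S)^\a$. Hence
\[\|u_{k_0}\|^2\le\sigma^2S^2\EXP{(X/S)^{2\a}}\le\sigma^2S^2(1+\a)/\beta .\]
Coordinate $n$ is always active, and $c_n^2=\sigma^2(2T/S)^{-b}$. By \eqref{eqn:explicit}, $\phi_c(u_N)\ge(2^\a-1)c_n^2T$. As $b\le3$, this gives
\begin{equation}\label{ineq:final}
\phi_c(u_N)\ge\frac{2^\a-1}{8}\,\sigma^2S\Big(\frac ST\Big)^{\a+\e}.
\end{equation}
Choose $\e=1/(1+\ln T)$ and $\eta=\e/6$. Then $(S/T)^\e\ge1/e$, and all the claims follow.
\end{proof}

Noise keeps the gradient away from zero in the strongly curved directions. We use that gradient to start a new cascade each time $\tau_k$ doubles.

\begin{theorem}\label{thm:lower}[Lower bound]
Under Assumption~\ref{assum:steps}, $\mathcal{E}_N\ge\Psi_N/C$ for all $N\ge1$. This holds with a separable objective and additive noise of finite support. If $\nu=0$, the dimension can be taken to be at most $C(1+\ln\tau_N)^2$.
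\end{theorem}
\begin{proof}
Let $T=\tau_N$. Apply Lemma~\ref{lem:cascade} with $k_0=0$ and $\sigma=R/C$, and call the result block $0$, with data $(c^0,u_k^0,p_k^0)$. Then $\|u_0^0\|\le R$ and $\phi_{c^0}(u_N^0)\ge R^2T^{-\a}/C$. If $\nu=0$, take $f=\phi_{c^0}$ and $H_k=H(\nabla f(u_k^0),p_k^0)$ from Lemma~\ref{lem:reflect}, and we are done. From now on, let $\nu>0$.

\emph{Step 1: the noisy coordinates.} Let $\xi$ be $\nu$ times a uniformly chosen signed coordinate vector of $\Real^{N^2}$. Call a history $(\xi_0,\ldots,\xi_{k-1})$ \emph{good} if its terms lie on distinct axes. By the union bound, the history of length $N$ is good with probability at least $1/2$. Define
\[z_0=0,\qquad z_{k+1}=(1-\g_k/2)z_k-\g_k\xi_k .\]
On a good history, $\|z_k\|^2$ equals the deterministic number $Z_k$ given by $Z_0=0$ and $Z_{k+1}=(1-\g_k/2)^2Z_k+\g_k^2\nu^2$. Let $\g(t)=\g_k$ on $[\tau_k,\tau_{k+1})$ for $k<N$, and $\g(t)=0$ for $t\ge T$. Since $(1-\g_k/2)^2\ge e^{-2\g_k}$,
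\begin{equation}\label{ineq:Z}
Z_k\ge\nu^2\int_1^{\tau_k}\g(t)e^{-2(\tau_k-t)}\,dt .
\end{equation}

\emph{Step 2: further blocks.} For $i\ge2$ with $2^i\le T$, let $k_i$ be the last index with $\tau_{k_i}\le2^i$. Then $\tau_{k_i}>2^i-1$. For each such $i\ge3$, let window $i$ be the set of steps $k_{i-1}\le k<k_i$. Its duration is $\Delta_i=\tau_{k_i}-\tau_{k_{i-1}}\ge2^i/4$. Let $\zeta_i>0$ be the minimum of $Z_k$ over this window.

Define block $i$ for $k\ge k_i$ by Lemma~\ref{lem:cascade}, with $k_0=k_i$ and $\sigma=\sigma_i$ chosen below. Put $u_k^i=p_k^i=0$ before window $i$. Within the window, put
\[u_k^i=\frac{\tau_k-\tau_{k_{i-1}}}{\Delta_i}u_{k_i}^i,\quad
p_k^i=-\nabla\phi_{c^i}(u_k^i)-\frac{u_{k_i}^i}{\Delta_i}.\]
Then \eqref{eqn:u} holds for this block at all steps, and \eqref{ineq:p} holds outside its window. Within the window, $\|p_k^i\|\le C\sigma_i$. We may thus choose $\sigma_i\asymp\sqrt{\zeta_i}$ so that
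\begin{equation}\label{ineq:charge}
\|p_k^i\|\le\tfrac\delta2\sqrt{Z_k}\quad\text{in window }i .
\end{equation}

\emph{Step 3: the instance.} For $x=(z,(u^i)_i)$, let
\[f(x)=\tfrac14\|z\|^2+\sum_i\phi_{c^i}(u^i),\quad F(x,\xi)=f(x)+\xi^Tz .\]
Put $\hat x_k=(z_k,(u_k^i)_i)$, $p_k=(0,(p_k^i)_i)$ and $x_0=\hat x_0$. Assumptions~\ref{assum:convex} and~\ref{assum:noise} hold, with $x^*=0$ and $f^*=0$.

On a good history, the $z$-part of $\nabla f(\hat x_k)$ has norm $\sqrt{Z_k}/2$. Each step lies in at most one window. Adding the squares of \eqref{ineq:p} and \eqref{ineq:charge} over the blocks therefore gives $\|p_k\|\le\delta\|\nabla f(\hat x_k)\|$. Set $H_k=H(\nabla f(\hat x_k),p_k)$ if $(\xi_0,\ldots,\xi_{k-1})$ is good, and $H_k=\I$ otherwise. Then Assumption~\ref{assum:H} holds.

If $(\xi_0,\ldots,\xi_k)$ is good, then $(\xi_k,0)$ is orthogonal to $\nabla f(\hat x_k)$ and $p_k$, so $H_k$ fixes it. By induction, $x_k=\hat x_k$ on good histories. Since $f\ge0$,
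\begin{equation}\label{ineq:sum}
\EXP{f(x_N)}\ge\frac{Z_N}8+\frac{T^{-\a}}{C}\Big(R^2+\sum_{i\ge3}2^{i(1+\a)}\zeta_i\Big).
\end{equation}

\emph{Step 4: comparison with $\Psi_N$.} In window $i$ we have $3<\tau_k\le2^i$. As $\g(\cdot)$ is non-increasing, \eqref{ineq:Z} gives $\zeta_i\ge\nu^2\g(2^i)/4$. Splitting $[8,\infty)$ into dyadic intervals, we find
\[\nu^2\int_8^\infty\g(t)t^\a\,dt\le8\sum_{i\ge3}2^{i(1+\a)}\zeta_i .\]
Again by \eqref{ineq:Z}, the quantity $\nu^2\int_1^8\g(t)t^\a dt$ is at most $8e^{64}Z_N$ if $T<32$, and at most $8e^{64}\zeta_5$ if $T\ge32$. Since $\sum_{k<N}\g_k^2\tau_k^\a\le\int_1^\infty\g(t)t^\a dt$, the theorem follows from \eqref{ineq:sum}.
\end{proof}

\begin{theorem}\label{thm:rate}[Rate of convergence]
Let Assumption~\ref{assum:steps} hold. Then $\mathcal{E}_N\asymp\Psi_N$. In particular:
\begin{itemize}
\item[(a)] If $\nu=0$ and $\g_k=1/L$, then $\mathcal{E}_N\asymp LR^2N^{-\a}$.
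\item[(b)] The infimum of $\mathcal{E}_N$ over the stepsizes satisfies
\[\frac{\inf\mathcal{E}_N}{LR^2}\asymp\min\Big\{1,\ N^{-\a}+\Big(\frac{\nu^2}{L^2R^2N}\Big)^{\frac\a{2+\a}}\Big\},\]
where $\frac{\a}{2+\a}=\frac{\sqrt\kappa}{1+\sqrt\kappa+\kappa}$.
\item[(c)] Let $\nu>0$ and $\g_k=L^{-1}(k+1)^{-a}$ with $0\le a<1$. Put $a^*=\frac{1+\a}{2+\a}$. As $N\to\infty$, the exact order of $\mathcal{E}_N$ is
\[\begin{cases}
N^{1-2a},& a<a^*,\\
N^{-\a/(2+\a)}\ln N,& a=a^*,\\
N^{-\a(1-a)},& a>a^* .
\end{cases}\]
Thus $\mathcal{E}_N\not\to0$ for $a=\frac12$, and $\mathcal{E}_N\to\infty$ for $a<\frac12$.
\end{itemize}
\end{theorem}
\begin{proof}
The first claim combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. Parts (a) and (c) follow by substitution in \eqref{def:Psi}; in (c), $\tau_k$ has order $(k+1)^{1-a}$.

For (b), let $T=\tau_N\in(1,N+1]$. We have
\[\sum_{k<N}\g_k\tau_k^{\a/2}\ge\frac12\int_1^Tt^{\a/2}dt\ge\frac{(T-1)T^{\a/2}}8 .\]
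By the Cauchy--Schwarz inequality, $\Psi_N\ge\Phi(T)/64$, where
\[\Phi(T):=R^2T^{-\a}+\nu^2(T-1)^2/N .\]
The constant stepsize $(T-1)/N$ gives $\Psi_N\le\Phi(T)$. It remains to minimize $\Phi$. If $\nu=0$, take $T=N+1$. Otherwise, let $T_*=\max\{1,(R^2N/\nu^2)^{1/(2+\a)}\}$. Then $\Phi(T)\ge R^2T_*^{-\a}/2$, by the first term if $T\le2T_*$ and by the second if $T>2T_*$. Also, $\Phi(T)\ge R^2(N+1)^{-\a}$. Letting $T$ tend to $\min\{T_*,N+1\}$ matches these bounds.
\end{proof}

\begin{remark}[Relative errors]
By Lemma~\ref{lem:reflect}, part (a) also says that gradient descent with relative gradient errors of size $\delta\in(0,1)$ has worst-case error of exact order $LR^2N^{-\sqrt{1-\delta^2}}$.
\end{remark}

\begin{remark}[Averaging]
Averaging does not remove the noise-free lower bound. By \eqref{eqn:explicit}, $u_{k,n}\ge c_n(1+(2^\a-1)\tau_k)$. The $\g_k$-weighted mean of $\tau_0,\ldots,\tau_{N-1}$ is at least $T/4$. So \eqref{ineq:final} holds, up to a factor $4$, at the weighted average of the iterates.
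\end{remark}

\begin{remark}[One function for all $N$]
As is usual in dimension-free analysis, our instances depend on $N$. In a Hilbert space, one noise-free instance suffices. In Lemma~\ref{lem:cascade}, take $S=\sigma=1$ and $\e=0$, and omit the rounding. This gives the function $f(u)=\EXP{h_1(u(X))}$ on the $L^2$ space of the Pareto law, with $u_0(X)=X^\a$. Then \eqref{ineq:tail} is an equality of integrals, and \eqref{eqn:explicit} on $\{X\ge2\tau_k\}$ gives $f(u_k)\ge\tau_k^{-\a}/C$ for all $k$.
\end{remark}

For comparison, consider the regularized scheme of~\cite{YNS16,YNS20}:
\begin{equation}\label{eqn:IR}
x_{k+1}=x_k-\g_kH_k\big(\nabla F(x_k,\xi_k)+\mu_k(x_k-x_0)\big).
\end{equation}
The next bound is obtained by the argument of those papers. We include it so that both schemes are compared under the same assumptions.

\begin{proposition}\label{prop:reg}
Under Assumptions~\ref{assum:convex}--\ref{assum:H}, there are sequences $\g_k$ and $\mu_k$, depending only on $L,R,\nu,\kappa$, for which \eqref{eqn:IR} satisfies, for all $k\ge1$,
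\[\EXP{f(x_k)}-f^*\le C\Big(\frac{LR^2}k+\Big(\frac{LR^4\nu^2}k\Big)^{1/3}\Big).\]
\end{proposition}
\begin{proof}
Write $j=k+\max\{4/\a^2,\,8\nu^2/(\a^6R^2)\}$, and set
\[\g_k=\min\Big\{\frac12,\Big(\frac R{\nu j}\Big)^{2/3}\Big\},\qquad\mu_k=\frac2{\a^2j\g_k},\]
with $\g_k=1/2$ if $\nu=0$. Then $\mu_0=1$, $(1-1/j)\mu_k\le\mu_{k+1}\le\mu_k$, and $\g_k^2\nu^2\le\mu_kR^2/(2j)$.

The function $f_k(x)=f(x)-f^*+\frac{\mu_k}2\|x-x_0\|^2$ is $2$-smooth and $\mu_k$-strongly convex, and $\min f_k\le\mu_kR^2/2$. Hence $\|\nabla f_k\|^2\ge2\mu_kf_k-\mu_k^2R^2$. Inequality \eqref{ineq:descent} holds for $f_k$ with last term $4\g_k^2\nu^2$. Since $f_{k+1}\le f_k$, the numbers $a_k=\EXP{f_k(x_k)}$ satisfy
\[a_{k+1}\le(1-2/j)a_k+3\mu_kR^2/j .\]
Induction from $a_0\le R^2/2$ gives $a_k\le3\mu_kR^2$, which implies the claim.
\end{proof}

\section{Newton and L-BFGS matrices}\label{sec:real}
So far, the matrices were chosen to be as harmful as possible. We now show that standard rules can be led to the same trajectories. Let $f$ be twice continuously differentiable. Its Hessian may be singular, so we fix a shift $\lambda>0$, as in~\cite{SYG07}. Put $\kappa=1+L/\lambda$ and
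\[M(x):=\frac{\nabla^2f(x)+\lambda\I}{(1+\delta)\lambda}.\]
The denominator only rescales the stepsize. With it, $0\preceq\nabla^2f(x)\preceq L\I$ is equivalent to $\|M(x)^{-1}-\I\|\le\delta$, and the strict inequalities correspond as well. We study \eqref{eqn:SQN} with two rules.

\emph{Damped Newton:} $H_k=M(x_k)^{-1}$.

\emph{L-BFGS with memory $m\ge1$}~\cite{LN89}: Let $s_k=x_{k+1}-x_k$ and $y_k=M(x_{k+1})s_k$, skipping pairs with $s_k=0$. These are the Hessian-vector pairs of~\cite{BHNS16}, shifted and collected at every step. Let $H_k=B_k^{-1}$ with $B_0=\I$. To form $B_{k+1}$, start from $(y_k^Ty_k/s_k^Ty_k)\I$ and apply
\[B\mapsto B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}\]
for the $m$ most recent pairs (or all pairs, if there are fewer), oldest first.

The matrix $B_{k+1}$ is positive definite, satisfies $B_{k+1}s_k=y_k$, and is unchanged if a pair is multiplied by a nonzero scalar. Each pair has $y^Ty/s^Ty\le1/(1-\delta)$, so
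\begin{equation}\label{ineq:Lambda}
\|B_{k+1}\|\le\Lambda:=\frac{m+1}{1-\delta}.
\end{equation}

\begin{theorem}\label{thm:real}[Rates for Newton and L-BFGS]
Let Assumption~\ref{assum:steps} hold, and let $\kappa=1+L/\lambda$.
\begin{itemize}
\item[(a)] For the damped Newton rule, the supremum of $\EXP{f(x_N)}-f^*$ over all $C^2$ problems satisfying Assumptions~\ref{assum:convex} and~\ref{assum:noise} is $\asymp\Psi_N$.
\item[(b)] For every $m\ge1$ and $\e>0$, there is $K=K(\kappa,m,\e)$ with the following property. For each $N\ge1$, some $C^\infty$ function satisfying Assumption~\ref{assum:convex}, in dimension at most $K(1+\ln\tau_N)$, makes the L-BFGS rule with exact gradients satisfy
\[f(x_N)-f^*\ge\frac{LR^2}{K\,\tau_N^{\a+\e}} .\]
\end{itemize}
\end{theorem}

The example in the introduction is part (a) with $\lambda=L$, $\nu=0$ and $\g_k=3/(4L)$.

Dividing $F$ and $\lambda$ by $L$ does not change $M$, so we again take $L=1$. The proof uses two tools. The first is smoothing. For an even, convex, $1$-smooth $f$ and $0<\theta<1/2$, let
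\[f^\theta:=(1-2\theta)(f*\varphi_\theta)+\tfrac\theta2\|\cdot\|^2,\]
where $\varphi_\theta$ is an even mollifier supported in the ball of radius $\theta$. Then $f^\theta$ is $C^\infty$, is minimized at $0$, and satisfies $\theta\I\preceq\nabla^2f^\theta\preceq(1-\theta)\I$. As $\theta\to0$, $f^\theta\to f$ and $\nabla f^\theta\to\nabla f$ locally uniformly. The second tool prescribes Hessians at finitely many points.

\begin{lemma}\label{lem:plant}
Let $P\subset\Real^n$ be finite, and let $0\prec A_w\prec\I$ for $w\in P$. There is a convex, $1$-smooth, $C^\infty$ function that has the value and gradient of $f^\theta$, and the Hessian $A_w$, at every $w\in P$.
\end{lemma}
\begin{proof}
Fix a smooth $\chi_0:\Real\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $0<r<1$, let $\chi(x)=\chi_0(r\ln(\|x\|/r))$ and $\chi(0)=1$. This function is smooth, equals $1$ near $0$, and vanishes for $\|x\|\ge r$. Uniformly in $x$,
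\[\|x\|\|\nabla\chi(x)\|+\|x\|^2\|\nabla^2\chi(x)\|=\mathcal{O}(r).\]
For each $w\in P$, add to $f^\theta$ the function
\[\tfrac12\chi(x-w)\,(x-w)^T\big(A_w-\nabla^2f^\theta(w)\big)(x-w).\]
For small $r$ the supports are disjoint, and the values and derivatives on $P$ are as required. On the ball of radius $r$ about $w$, the new Hessian is
\[(1-\chi)\nabla^2f^\theta(w)+\chi A_w+o(1),\]
uniformly as $r\to0$. It thus lies between $0$ and $\I$ for small $r$.
\end{proof}

Whenever we use the lemma, we add the origin and the final iterates to $P$, with arbitrary admissible Hessians if none is prescribed there. This preserves the minimizer and the final error. We now prove Theorem~\ref{thm:real}.

\begin{proof}
(a) The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take the instance of Theorem~\ref{thm:lower}. It has finitely many good histories, and along them the point $x_k$ determines $k$. Indeed, if $\nu>0$, then $z_k$ has exactly $k$ nonzero entries. If $\nu=0$, there is one trajectory, and $f(x_k)$ decreases strictly by \eqref{ineq:descent}. Hence $x_k$ also determines $H_k$.

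Along the same histories, run \eqref{eqn:SQN} with $f^\theta$ in place of $f$ and with the matrices $H_k^\theta=\I+(1-\theta)(H_k-\I)$. The resulting points $x_k^\theta$ tend to $x_k$ as $\theta\to0$. For small $\theta$, two of them can coincide only if the original points do. So $H_k^\theta$ is a function of $x_k^\theta$. Since $\|H_k^\theta-\I\|<\delta$, Lemma~\ref{lem:plant} provides an objective with $M(x_k^\theta)^{-1}=H_k^\theta$ at all these points.

With the same additive noise, the damped Newton method on this objective produces $x_k^\theta$ on every good history. For small $\theta$, \eqref{ineq:sum} (or its noise-free version) still holds up to a factor $2$.

(b) It suffices to obtain the exponent $\a+2\e$ for all $0<\e<\beta$. Put $\a'=\a+\e$ and $\delta'=\sqrt{1-\a'^2}<\delta$. Choose $0<\eta\le\e/6$ so small that $\eta':=3\eta+11\Lambda\sqrt\eta$ satisfies
\begin{equation}\label{ineq:margin}
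\delta'+\eta+\eta'<\delta(1-\eta').
\end{equation}
This choice depends only on $\kappa$, $m$ and $\e$.

\emph{Step 1: a trajectory that turns slowly.} Carry out the construction in the proof of Lemma~\ref{lem:cascade} with these $\e$ and $\eta$, with $k_0=0$, with $(\a',\delta')$ in place of $(\a,\delta)$, and with stepsizes $\eta\g_k$. Denote the corresponding times by $\tau_k'$, so that $\tau_k'\le\tau_k$.

Since $H_0=\I$, we switch the perturbation on gradually. Let $\ell_k=\min\{1,k\eta\}$. Replace $p_k$ by $\ell_kp_k$, and increase $u_{0,j}$ by
\[c_jT_j^{\a'}\sum_{i<N}(1-\ell_i)\eta\g_i\pi_i\le2c_jT_j^{\a'} .\]
An active coordinate $u_{k,j}$ then exceeds its value in \eqref{eqn:explicit} by the same expression summed over $k\le i<N$, which is nonnegative. Hence \eqref{ineq:p} and \eqref{ineq:final} remain valid for $(\a',\delta')$, and the bound on $\|u_0\|$ is at most tripled. Choose $\sigma$ so that this bound equals $R$.

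Let $G_k=\nabla\phi_c(u_k)\ne0$ and $D_k=G_k+\ell_kp_k$. Then $D_0=G_0$ and $\|D_k-G_k\|\le\delta'\|G_k\|$. Smoothness gives $\|G_{k+1}-G_k\|\le2\eta\|G_k\|$.

To compare $p_{k+1}$ with $p_k$, split the coordinates that are active at step $k$. Those that stay active are multiplied by $\pi_{k+1}/\pi_k\in[1-2\eta,1]$. The others have $\tau_k'<T_j\le\tau_{k+1}'$, so $|p_{k,j}|\le2c_j$. The first grid points above $\tau_{k+1}'$ and $\tau_k'$ have ratio at most $e^{2\eta}$. These coordinates therefore carry at most a fraction $1-e^{-6\eta}\le6\eta$ of $\sum_{j\text{ active}}c_j^2$. It follows that $\|p_{k+1}-p_k\|\le(2\eta+5\sqrt\eta)\|G_k\|$. With $|\ell_{k+1}-\ell_k|\le\eta$, this gives
\[\|D_{k+1}-D_k\|\le10\sqrt\eta\,\|G_k\| .\]

\emph{Step 2: smoothing.} Let $f=\eta\phi_c$ and $x_0=u_0$. Put $d_0=\nabla f^\theta(x_0)$, and $d_k=\eta D_k$ for $k\ge1$. Define $x_{k+1}=x_k-\g_kd_k$ and $g_k=\nabla f^\theta(x_k)$. As $\theta\to0$, we have $x_k\to u_k$ and $g_k\to\eta G_k\ne0$. Fix $\theta$ so small that $f^\theta(x_N)-f^\theta(0)\ge\frac\eta2\phi_c(u_N)$ and, for all relevant $k$,
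\begin{gather*}
\|d_k-g_k\|\le(\delta'+\eta)\|g_k\|,\quad\|g_{k+1}-g_k\|\le3\eta\|g_k\|,\\
\|d_{k+1}-d_k\|\le11\sqrt\eta\,\|g_k\|,\qquad g_k\neq0 .
\end{gather*}
The points $x_k$ are distinct, by \eqref{ineq:descent} applied to $f^\theta$.

\emph{Step 3: choosing the curvature pairs.} For $k=0,\ldots,N-2$, we find a symmetric $J_k$ with $\|J_k-\I\|<\delta$ such that the matrix $B_{k+1}$ formed from the pairs $(d_i,J_i^{-1}d_i)$, $i\le k$, satisfies $B_{k+1}d_{k+1}=g_{k+1}$.

Suppose that the earlier $J_i$ have been chosen. Let $\mathcal{B}$ be the closed ball with center $g_{k+1}$ and radius $11\Lambda\sqrt\eta\|g_k\|$. Every $y\in\mathcal{B}$ satisfies $\|y-g_k\|\le\eta'\|g_k\|$. By \eqref{ineq:margin}, $\|d_k-y\|<\delta\|y\|$. Lemma~\ref{lem:reflect} then gives a symmetric $J$ with $\|J-\I\|<\delta$ and $y=J^{-1}d_k$.

Let $B(y)$ be the L-BFGS matrix whose newest pair is $(d_k,y)$. By the above, it is well defined and continuous on $\mathcal{B}$, and it obeys \eqref{ineq:Lambda}. Hence the map
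\[y\mapsto g_{k+1}-B(y)(d_{k+1}-d_k)\]
sends $\mathcal{B}$ continuously into itself. By Brouwer's theorem, it has a fixed point $y$. The secant equation $B(y)d_k=y$ turns the fixed point equation into $B(y)d_{k+1}=g_{k+1}$. Let $J_k$ be the corresponding $J$.

Finally, use Lemma~\ref{lem:plant} to arrange that $M(x_{k+1})=J_k^{-1}$ for all these $k$. Since $d_0=g_0$, induction shows that L-BFGS on the resulting function collects the pairs $-\g_k(d_k,J_k^{-1}d_k)$ and visits $x_0,\ldots,x_N$. The error bound follows from \eqref{ineq:final}, and the dimension is at most $2+\eta^{-1}\ln(2\tau_N)$.
\end{proof}

\begin{remark}[Regularization accelerates L-BFGS]
In inverse form, one BFGS update replaces $H$ by $V^THV+ss^T/s^Ty$, where $V=\I-ys^T/s^Ty$. Here $\|V\|\le1+\kappa$ and $s^Ts/s^Ty\le2$. With \eqref{ineq:Lambda}, this confines the spectrum of $H_k$ to a positive interval that depends only on $\kappa$ and $m$. After rescaling, Proposition~\ref{prop:reg} therefore applies to the L-BFGS rule. If $\kappa\ge34$, then $\a<1/3$. In that case, unregularized L-BFGS with \emph{exact} gradients has a worse worst-case exponent than its regularized version has with \emph{noisy} gradients.
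\end{remark}

\section{Concluding remarks}\label{sec:conc}
We determined the worst-case error of stochastic variable metric methods on smooth convex problems under the standard eigenvalue assumption. The condition number of the scaling matrices sets the exponent of the rate, because a changing metric can move the iterates far along nearly flat directions. The vanishing regularization of~\cite{YNS16} prevents this, and improves the worst-case exponent for every $\kappa>1$.

Three questions remain. First, Theorem~\ref{thm:real}(b) is only a lower bound, and the exact exponent of L-BFGS may be smaller. Second, its proof uses Hessian-vector pairs, and we do not know whether pairs formed from gradient differences can be equally slow. Third, the functions in Section~\ref{sec:real} have no uniform bound on their third derivatives, so better rates may hold when the Hessian is Lipschitz with a known constant.

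\end{document}
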